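# The Exact Order of Strict Pareto Optimality for Generic Smooth Preference Mappings in Polyhedral Economies

Claude

*Autonomous unpublished manuscript*

**Abstract**
We determine the order of the optimality conditions needed in a model of welfare economics with satiation. There are $n$ consumers and $\ell\ge2$ commodities, and the consumption sets and the aggregate supply set are convex polyhedra. Preferences are smooth, but they may be nonconvex, nontransitive and interdependent. For generic preferences, every local Pareto optimum is strict of order $M(n,\ell)$, the largest even product of $\ell-1$ positive integers whose sum is at most $n+\ell-1$. No smaller order works for all such economies, and $M(n,\ell)=2^n$ when $\ell>n$. This gives an optimality condition which, for generic preferences, is necessary and sufficient at every feasible point. If each consumer's preferences depend only on her own bundle, the worst generic order grows like $n^{\lfloor \ell/2\rfloor}$ for fixed $\ell$. For closed semialgebraic feasible sets we prove that a finite generic order exists.

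**Keywords** Higher-order conditions · Strict minimizers · Preference mappings · Satiation · Welfare economics

**Mathematics Subject Classification (2010)** 49J53 · 90C29 · 91B15 · 14P10

## 1 Introduction

A consumer may have enough of one commodity and still want more of another. Her choices need not be transitive, and they may depend on what others consume. Optimality conditions for such general preference mappings were obtained by Bao and Mordukhovich [1] under an asymptotic closedness assumption.

Michalak and Studniarski [14] avoided that assumption by working with strict local minimizers of order $m$, a notion studied earlier in [11, 18]. They applied the case $m=1$ to welfare economics and raised two problems. The first is that strictness is a strong hypothesis. The second is that their rule cannot be used at every point and has no sufficient counterpart. Both lead to the following question: is there an order $m$ such that, in a typical economy, *all* local Pareto optima are strict of order $m$, and what is the least such order?

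For a single semialgebraic objective, order two is generically enough [7]. For several objectives, the generic theory goes back to Smale [16]. Wan [20] proved that local Pareto optimality of a generic smooth mapping with $n$ components on a compact manifold is decided by its derivatives of order at most $n+1$. See [13, Props. 26 and 29] for an exposition, and [21] for manifolds with corners. These results do not cover economies. Each consumer evaluates only her own block of variables, so the resulting mapping is not generic among all mappings. Generic exchange economies whose utilities may have critical points were studied by van Geldrop [9], but we know of no earlier determination of the order for economies with satiation.

We answer the question for smooth preferences, $\ell\geq 2$ commodities and polyhedral constraints. The least order that works generically for all such economies is
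$$M(n,\ell)=\max\Big\{\rho_1\cdots\rho_{\ell-1}\ :\ \rho_j\in\{1,2,\dots\},\ \sum_j(\rho_j-1)\le n,\ \rho_1\cdots\rho_{\ell-1}\text{ is even}\Big\}.\tag{1}$$
It equals $2^n$ if $\ell>n$, and it is asymptotic to $(n/(\ell-1))^{\ell-1}$ for fixed $\ell$. Thus the linear bound of Wan's theory fails by an exponential margin. It fails even when preference sets are balls intersected with the positive orthant, and small perturbations do not remove the failure.

Two special classes have smaller orders. With orthants as consumption sets and positive marginal utilities, order $2\lceil n/2\rceil$ suffices generically. Without interdependence, the worst generic order for fixed $\ell$ grows like $n^{\lfloor\ell/2\rfloor}$.

Several ingredients have predecessors. Counting one condition on jets for each order of degeneracy is the method of Kuo [12] and Wan [20]. Removing consumers by successive prices is related to facial reduction [3], to hierarchies of prices [4, 8] and to sequential welfare weights [5]. Repeated squaring also produces the exponents in Sturm's error bounds [19]. Our main step is an exact count of how many conditions on the preferences are needed to multiply the order by a given factor.

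Section 2 introduces the model and some semialgebraic tools. Section 3 establishes a finite generic order over any closed semialgebraic feasible set. Section 4 contains the main theorem, and Section 5 treats the two special classes. The lower bounds are proved by the examples of Section 6.

## 2 Preliminaries

Let $E=\mathbb R^\ell$ and $Z=E^n$ carry Euclidean norms, and let $\varepsilon_k$ denote the unit vectors of $E$. We write $\pi_L$ for the orthogonal projection onto a subspace $L$, and $\nabla_Lf=\pi_L\nabla f$. Put $N:=n\ell+1$. Closed consumption sets $X_i\subset E$ and a closed feasible set $S\subset\prod_iX_i$ are given.

**Definition 1** A *profile* is a tuple $u=(u_1,\dots,u_n)$ of $C^\infty$ functions on $Z\times E$. It defines
$$P_i(z):=\{\zeta\in X_i:u_i(z,\zeta)>u_i(z,z_i)\},\qquad R_i(z):=\{\zeta\in X_i:u_i(z,\zeta)\ge u_i(z,z_i)\}.$$
We put $P(z):=\prod_i(P_i(z)\cup\{z_i\})\setminus\{z\}$ and $R(z):=\prod_iR_i(z)$. We call $u$ an *own-bundle profile* if each $u_i$ depends only on $(z_i,\zeta)$.

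Own-bundle profiles include ordinary utility functions $u_i(\zeta)$ and smooth nontransitive consumers in the sense of Shafer [15]. Profiles carry the topology of uniform convergence of all derivatives on compact sets.

**Definition 2** A point $\bar z\in S$ is a *local Pareto optimum* if $S\cap P(\bar z)$ misses a neighborhood of $\bar z$. It is *strict of order* $m\ge1$ if, for some $\alpha>0$,
$$\operatorname{dist}(z,R(\bar z))\ge\alpha\|z-\bar z\|^m\quad\text{for all }z\in S\text{ near }\bar z.\tag{2}$$

*Remark 1* Since $P(\bar z)\subset R(\bar z)$, condition (2) implies strict minimality in the sense of [14, Def. 5] for $F(z)=\{z\}$ over $S$ with respect to $P$. The roles of $S$ and $R(\bar z)$ in (2) can be exchanged. Indeed, for points $a,b$ of the two sets, either $\|a-b\|\ge\|b-\bar z\|/2$ or $\|a-\bar z\|\ge\|b-\bar z\|/2$.

For an even integer $r$ and $I\subset\{1,\dots,n\}$, let $\mathcal P_I$ be the space of tuples $(g_i)_{i\in I}$ of polynomials on $E$ that have degree at most $r$ and vanish at $0$. We write $\mathcal P$ when $I=\{1,\dots,n\}$.

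**Definition 3** A property holds for *generic profiles* if, for all sufficiently large even $r$, every profile $u$ and almost every $q\in\mathcal P$, it holds for the profile $u_i(z,\zeta)+q_i(\zeta)$. For *generic own-bundle profiles*, $u$ is restricted to that class.

Define $j_u(z)=g\in\mathcal P$ as follows. Take the Taylor polynomial of degree $r$ of $y\mapsto u_i(z,z_i)-u_i(z,z_i+y)$ at $0$, and subtract $\|y\|^r$ to obtain $g_i$. For small $y$ we then have
$$g_i(y)\le u_i(z,z_i)-u_i(z,z_i+y)\le g_i(y)+2\|y\|^r.\tag{3}$$

We use the following standard facts [2, 6].

- Sets defined by first-order formulas from semialgebraic sets are semialgebraic.
- Semialgebraic selections and smooth cell decompositions exist.
- A semialgebraic function of small $t>0$ either vanishes or has a Puiseux expansion $ct^a+\cdots$ with $c\neq0$, which may be differentiated termwise.

The symbols $O$, $o$, $\asymp$ refer to $t\to0^+$. Conditions stated with them are first-order. The empty set has infinite codimension.

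**Lemma 1** *Let $\mathcal B\subset Z\times\mathcal P$ be semialgebraic with $\dim\mathcal B\le\dim\mathcal P+k$. For every $u$ and almost every $q$, the set $\{z:(z,j_{u+q}(z))\in\mathcal B\}$ is a finite union of manifolds of dimension at most $k$. It is empty if $k<0$.*

*Proof* For each $z$, the map $q\mapsto j_{u+q}(z)$ is an affine bijection. Hence $(z,q)\mapsto(z,j_{u+q}(z))$ is a diffeomorphism. Partition $\mathcal B$ into finitely many smooth manifolds, and apply Sard's theorem to the projections of their preimages to $\mathcal P$. □

**Lemma 2** *Let $B$ be a nonempty semialgebraic set. Let $\varphi(g,t)$ be a semialgebraic vector function, defined for each $g\in B$ and all sufficiently small $t>0$. Let finitely many semialgebraic conditions on $(g,t)$ be given. Then there exist a $C^1$ manifold $B'\subset B$ with $\dim B'=\dim B$, a point $g\in B'$ and $\epsilon>0$ such that:*

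(a) *on $B'\times\,]0,\epsilon[$, the function $\varphi$ is $C^1$ and each condition has constant truth value;*

(b) *for every $h$ tangent to $B'$ at $g$, the derivative $\dot\varphi$ in the direction $h$ satisfies $\dot\varphi(g,t)=O(\|\varphi(g,t)\|)$.*

*Proof* Cell decomposition gives (a), with each component of $\varphi$ of constant sign and $B'$ semialgebraically diffeomorphic to an open box. Consider a nonzero component $\psi$ and a coordinate derivative $\partial$ on the box.

If $\partial\psi/\psi$ is unbounded at $g$ as $t\to0^+$, then $g$ belongs to one of the countably many closed sets
$$\{g:\ \pm\,\partial\psi(g,t)/\psi(g,t)\ge t^{-1/k}\text{ for }0<t\le1/k\},\qquad k>1/\epsilon.$$
Suppose that one of them has interior. Integration along a segment gives $g',g''$ and $c>0$ with
$$\log|\psi(g',t)|-\log|\psi(g'',t)|\ge ct^{-1/k}.$$
This is impossible, because both logarithms are $O(|\log t|)$. Baire's theorem now gives a point $g$ satisfying (b). □

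Lemma 2 will be combined with two elementary observations.

**(T1)** Let $y(t)\to0$ be a nonzero semialgebraic arc in $E$, and let $\nu$ be a coordinate with $|\nu(y)|\asymp\|y\|$. Put $V_{a,b}:=\operatorname{span}\{\nu^{a+1},\dots,\nu^b\}$. Then $\|y\|^b=O(|h(y)|)$ for every nonzero $h\in V_{a,b}$. When $y$ is the arc of consumer $i$, we regard $V_{a,b}$ as a subspace of the $i$th factor of $\mathcal P_I$.

**(T2)** Suppose that $B\subset\tilde B$, where $\tilde B$ is semialgebraic and invariant under translations by a subspace $V$. If $V$ meets the tangent space of $B'$ at $g$ only in $0$, then
$$\operatorname{codim}B\ge\operatorname{codim}\tilde B+\dim V.$$
Indeed, $(g',h)\mapsto g'+h$ maps $B'\times V$ into $\tilde B$ and is an immersion near $(g,0)$.

**Definition 4** A polynomial $f$ on $E$ is *$\beta$-regular* if, for every subspace $L$, there is $c>0$ such that $\|\nabla_Lf(y)\|\ge c\|y\|^\beta$ for small $y\in L$.

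The next lemma is a form of the classical genericity of finite determinacy; compare [12].

**Lemma 3** *Let $\beta$ be a positive integer and $r>\beta$. The polynomials in $\mathcal P_{\{1\}}$ that are not $\beta$-regular form a semialgebraic set of codimension greater than $\beta-\ell^2$.*

*Proof* Fix $L$, and let $B$ be the set of $f$ for which the inequality fails on $L$. Select $y(f,t)\in L$ with $\|y\|=t$ and $\nabla_Lf(y)=o(t^\beta)$. Since $\partial_ty=O(1)$, the function $\varphi=f(y)$ is $o(t^{\beta+1})$.

Apply Lemma 2 to $(y,\varphi)$; its proof gives (b) for each component separately. For every tangent vector $h$ we obtain
$$h(y)=\dot\varphi-\langle\nabla_Lf(y),\dot y\rangle=o(t^{\beta+1}).$$
By (T1) with $V_{0,\beta+1}$, we have $\operatorname{codim}B\ge\beta+1$. The subspaces $L$ form a semialgebraic family of dimension at most $\ell^2$, and the assertion follows. □

## 3 Strict Optimality over Semialgebraic Sets

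A nonzero $\lambda\in\mathbb R^I$ is called a *multiplier* of $g\in\mathcal P_I$ on a subspace $T\subset E^I$ if
$$\sum_i\lambda_i\langle\nabla g_i(0),v_i\rangle=0\quad\text{for all }v\in T.$$
For a closed semialgebraic set $A\subset E^I$ in which $0$ is a nonisolated point, put
$$\omega(t):=\min\Big\{\max_{i\in I}g_i(x_i):x\in A,\ \|x\|=t\Big\}.\tag{4}$$

**Lemma 4** *Every nonempty semialgebraic $B\subset\mathcal P_I$ contains a manifold $B'$ of the same dimension and a point $g\in B'$ with the following property. There are a semialgebraic arc $x(t)$ of minimizers in (4) and a semialgebraic arc $\lambda(t)$ in the unit simplex such that*
$$\sum_i\lambda_i\,h_i(x_i)=O(|\omega|)\quad\text{for all }h\text{ tangent to }B'\text{ at }g.$$
*If $A$ is a polyhedral cone and $\omega=o(t)$, we may also require that $\lambda(0^+)$ be a multiplier on $A\cap(-A)$.*

*Proof* Select minimizers $x(g,t)$ semialgebraically. Partition $A$ into finitely many semialgebraic $C^1$ manifolds, using the relative interiors of faces in the polyhedral case. Apply Lemma 2 to $(x,\omega)$, componentwise. Keep constant the manifold $\Sigma$ containing $x$ and the set of active indices, that is, those with $g_i(x_i)=\omega$.

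The point $x(t)$ locally minimizes $\max_i(g_i(x_i)-\omega(\|x\|))$ on $\Sigma$. Hence some $\lambda(t)$ in the simplex, supported on the active indices, satisfies
$$\sum_i\lambda_i\langle\nabla g_i(x_i),v_i\rangle=\omega'(t)\langle x,v\rangle/t\tag{5}$$
for all $v$ tangent to $\Sigma$. We choose $\lambda$ semialgebraic.

The vector $\dot x$ is tangent to $\Sigma$ and orthogonal to $x$. For active $i$ we have $\dot\omega=h_i(x_i)+\langle\nabla g_i(x_i),\dot x_i\rangle$. Therefore $\sum_i\lambda_ih_i(x_i)=\dot\omega=O(|\omega|)$. The last assertion follows by letting $t\to0^+$ in (5). □

**Theorem 1** *Let $S$ be closed and semialgebraic. There is an integer $m_0$, depending only on $S$, with the following property. For generic profiles, every local Pareto optimum $\bar z$ satisfies, with $g=j_u(\bar z)$ and some $c>0$,*
$$\max_ig_i(x_i)\ge c\|x\|^{m_0}\quad\text{for small }x\in S-\bar z.\tag{6}$$
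*In particular, $\bar z$ is strict of order $m_0$.*

*Proof* For $\bar z\in S$ and an index set $I$, let
$$A_I:=\{x\in S-\bar z:x_i=0\text{ for }i\notin I\}.$$
The exponent in the Łojasiewicz inequality on a compact semialgebraic set is bounded in terms of the complexity of the data [17]. Hence there is an integer $\gamma\ge1$, independent of $\bar z$ and $J$, such that
$$\operatorname{dist}(x,A_J)^\gamma\le c_{\bar z}\sum_{i\notin J}\|x_i\|\quad\text{for }x\in S-\bar z,\ \|x\|\le1.\tag{7}$$
Put $m_I=(\gamma N)^{|I|}$ and $m_0=(\gamma N)^n$, and let $r>m_0$.

When $0$ is not isolated in $A_I$, define $\omega_I$ by (4) with $A=A_I$, and consider the following condition.

(∗) There is $c$ such that, for all small $t$, some minimizer $x$ and some $i\in I$ satisfy $\|x_i\|^N\le c|\omega_I(t)|$.

For fixed $\bar z$ and $I$, apply Lemma 4 to the set of $g$ violating (∗). Choose $i$ with $\lambda_i(0^+)>0$. Since $\|x_i\|^N\ne O(|\omega_I|)$, observation (T1) shows that $V_{0,N}$ contains no nonzero tangent vector. So this set has codimension at least $N>\dim S$. By Lemma 1, for generic profiles, $j_u(\bar z)$ satisfies (∗) for all $\bar z$ and all relevant $I$.

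Now let $\bar z$ be a local Pareto optimum. We prove by induction on $|I|\geq1$ that
$$\max_{i\in I}g_i(x_i)\ge c\|x\|^{m_I}\quad\text{for small }x\in A_I.$$
At such a point some consumer in $I$ does not gain, so (3) gives $\omega_I\ge-2t^r$. If the assertion fails, then $\omega_I=o(t^{m_I})$.

By (∗), there are an index $i$ and minimizers $x$, along a sequence $t\to0^+$, with $\|x_i\|=o(t^{\gamma m_J})$, where $J=I\setminus\{i\}$. By (7), there are points $y\in A_J$ with $\|x-y\|=o(t^{m_J})$. For $J=\emptyset$ this says $t=o(t)$. For $J\ne\emptyset$ we get $\|y\|\asymp t$ and $\max_{j\in J}g_j(y_j)\le o(t^{m_J})$, contrary to the induction hypothesis.

This proves (6). Condition (2) follows from (3), (6) and the local Lipschitz continuity of $u_i(\bar z,\cdot)$. □

*Remark 2* Theorem 1 covers the image $S=F(\Omega)$ of a semialgebraic set under a semialgebraic set-valued mapping, provided that this image is closed. In particular, it allows nonconvex production sets.

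## 4 The Exact Order in Welfare Economics

From now on, the sets $X_i$ and the aggregate supply set $Y\subset E$ are convex polyhedra, and
$$S=\Big\{z\in\prod_iX_i:\ \sum_iz_i\in Y\Big\}.\tag{8}$$
In the model of [1, 14], $Y$ is the sum of the production sets and the net demand constraint set.

For $s\ge1$ and $d\ge2$, define $M(s,d)$ by (1). Put $M(0,d)=M(s,1)=1$. For $d\ge2$ and $2\le\rho\le s$ we have
$$\rho\,M(s-\rho,d-1)\le M(s-1,d),\quad\text{unless }d=2\text{ and }\rho=s\text{ is odd}.\tag{9}$$
This is immediate if the left side is even. Otherwise the left side equals $\rho$. We then compare it with the product $\rho+1$ if $\rho<s$, and with $2(\rho-1)$ if $d\ge3$.

Fix $\bar z\in S$. Let $C_i$ be the tangent cone to $X_i$ at $\bar z_i$, and let $C_0$ be the tangent cone to $Y$ at $\sum_i\bar z_i$. Only finitely many systems of cones occur as $\bar z$ varies. Put $T_i=C_i\cap(-C_i)$ and
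$$T_I:=\Big\{v\in\prod_{i\in I}T_i:\sum_iv_i\in T_0\Big\},\qquad e(I):=\dim T_I-|I|,\qquad\delta(x):=\operatorname{dist}\Big(\sum_ix_i,C_0\Big).$$

**Definition 5** A tuple $g\in\mathcal P_I$ is *admissible* if:

(A1) each $g_i$ is $(\ell^2+n\ell)$-regular;

(A2) no small nonzero $x\in\prod_{i\in I}C_i$ satisfies $\delta(x)=0$ and $g_i(x_i)\le0$ for all $i\in I$.

A *subeconomy* is a family $G=(G_i)_{i\in I}$ of nonempty faces $G_i$ of $C_i$. Its *rank* is $\dim\sum_i\operatorname{span}G_i$. A point $x$ is *acceptable* if $x_i\in G_i$ and $g_i(x_i)\le0$ for all $i\in I$. For admissible $g$, the *order* of $G$ is the exponent $m\ge1$ defined by
$$\mu(t):=\min\{\delta(x):x\text{ acceptable},\ \|x\|=t\}\asymp t^m.\tag{10}$$
If $0$ is an isolated acceptable point, the order is defined to be $1$.

Subtuples of admissible tuples are admissible. A subeconomy of rank at most one has order one, because a semialgebraic subset of a line that contains $0$ coincides near $0$ with a cone.

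For each $G$, fix a semialgebraic selection $x(g,t)$ of minimizers in (10). Suppose that $m>1$. For small $t$, the point $x_i(t)$ stays in the relative interior of a face $G_i'$ of $G_i$. Let $L_i=\operatorname{span}G_i'$, so that $L_i\supset T_i$.

Let $p(t)$ be the gradient of $\operatorname{dist}(\cdot,C_0)$ at $\sum_ix_i(t)$. It is a unit vector, which we regard as a price. Put
$$p_0:=p(0^+),\qquad H:=\{i\in I:\pi_{L_i}p_0\ne0\}.$$
We write $x_J=(x_i)_{i\in J}$.

**Lemma 5** *Let $g$ be admissible and let $G$ have order $m>1$.*

(a) *We have $p_0\perp T_0$ and $H\ne\emptyset$. The subeconomy $G':=(G'_i)_{i\in I\setminus H}$ has smaller rank than $G$.*

(b) *If $x_i\not\equiv0$, there is a unique semialgebraic function $\lambda_i(t)$ with*
$$\pi_{L_i}p+\lambda_i\nabla_{L_i}g_i(x_i)=\mu'(t)x_i/t,\qquad\lambda_ig_i(x_i)=0.\tag{11}$$
*If also $i\in H$, then $1/\lambda_i$ is bounded.*

(c) *For every $i\in H$, the vector $\nabla_{T_i}g_i(0)$ is a multiple of $\pi_{T_i}p_0$.*

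(d) *If $J\subset I$, $1<b\le m$ and $\|x_J\|=O(t^b)$, then $(G_i')_{i\in I\setminus J}$ has order at least $b$.*

*Proof* (a) The projection $y(t)$ of $\sum_ix_i$ onto $C_0$ stays in the relative interior of one face of $C_0$. Both $p$ and $p_0$ are orthogonal to that face, and hence to $T_0$. Since $\sum_ix_i=y+\mu p$, we have
$$\Big\langle p_0,\sum_ix_i\Big\rangle=\mu\langle p_0,p\rangle>0.$$
Thus $H\neq\emptyset$. The rank drops because $L_i\perp p_0$ exactly when $i\notin H$.

(b), (c) The point $x(t)$ locally minimizes the $C^1$ function $\delta(x)-\mu(\|x\|)$ among acceptable points. Vary only $x_i$, within $L_i$. The Lagrange rule gives (11) whenever $\nabla_{L_i}g_i(x_i)\ne0$. By (A1), this is so if $x_i\not\equiv0$.

Since $\mu'\to0$, equation (11) gives $\lambda_i\nabla_{L_i}g_i(x_i)\to-\pi_{L_i}p_0$. For $i\in H$, it follows that $1/\lambda_i$ is bounded and that $\nabla_{L_i}g_i(0)\in\mathbb R\,\pi_{L_i}p_0$. The latter is trivial in the remaining case, where $x_i\equiv0$ and $\nabla_{L_i}g_i(0)=0$. Projection onto $T_i$ gives (c).

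(d) The points $x_{I\setminus J}(t)$ are acceptable, have norm $\asymp t$, and satisfy $\delta=O(t^b)$. □

From now on we set $\lambda_i=0$ when $x_i\equiv0$.

**Lemma 6** *Let $B$ be a nonempty semialgebraic set of admissible tuples for which $G$ has order greater than one and the set $H$ is the same.*

(a) *There are a manifold $B'\subset B$ of dimension $\dim B$ and a point $g\in B'$ such that $\sum_i\lambda_ih_i(x_i)=O(\mu)$ for all $h$ tangent to $B'$ at $g$.*

(b) *Let $1\le a\le b\le r$. Suppose that $a=b$, or that $\|x_H\|^b\ne O(\mu)$ throughout $B$. Let $\tilde B\supset B$ be a semialgebraic set that is invariant under adding terms of degree greater than $a$ to the $g_i$ with $i\in H$. Then*
$$\operatorname{codim}B\ge\operatorname{codim}\tilde B+b-a.$$

*Proof* (a) Apply Lemma 2 to $(x,\mu)$, componentwise. Keep constant the faces $G_i'$ and the truth values of $x_i=0$ and $g_i(x_i)=0$. Then $\dot x_i\in L_i$ and $\langle x,\dot x\rangle=0$, and $\dot x_i=0$ if $x_i\equiv0$. If $\lambda_i\ne0$, then also $h_i(x_i)+\langle\nabla g_i(x_i),\dot x_i\rangle=0$. Hence (11) gives
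$$\dot\mu=\sum_i\langle p,\dot x_i\rangle=\sum_i\lambda_ih_i(x_i),$$
and the left side is $O(\mu)$.

(b) The case $a=b$ is trivial. Otherwise choose $i\in H$ with $\|x_i\|\asymp\|x_H\|$. By (a), Lemma 5(b) and (T1), the space $V_{a,b}$ contains no nonzero tangent vector. Apply (T2). □

Next we count conditions on the linear terms. Let $H\ne\emptyset$, and let $U_i\subset E$ and $U\subset\prod_{i\in H}U_i$ be subspaces. Consider the tuples $g\in\mathcal P_H$ such that
$$\nabla_{U_i}g_i(0)=c_iw_i\ \ (i\in H)\quad\text{for some }c\in\mathbb R^H\text{ and }w\in\prod_{i\in H} U_i\text{ with }w\perp U.$$
Because $w$ can be normalized, this set has
$$\text{codimension at least }\dim U-|H|+1.\tag{12}$$
It contains every tuple that has a multiplier on $U$ with no zero entry.

For $H\subset I$, let $\Lambda_H$ be this set when $U_i=T_i$ and $U$ is the projection of $T_I$ to $E^H$. That projection has kernel $T_{I\setminus H}$, so
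$$\operatorname{codim}\Lambda_H\ge e(I)-e(I\setminus H)+1.\tag{13}$$

Let $\Gamma(I)$ be the set of $g\in\mathcal P_I$ such that, for every nonempty $J\subset I$, the subtuple $g_J$ has a nonnegative multiplier on $T_J$. Membership depends only on the linear terms.

Admissible tuples belong to $\Gamma(I)$. Otherwise Gordan's theorem gives $v\in T_J$ with $\langle\nabla g_i(0),v_i\rangle<0$ for all $i\in J$, contrary to (A2).

If $g\in\Gamma(I)$ has a multiplier on $T_I$ with support $H$, then $g\in\Lambda_H\times\Gamma(I\setminus H)$. Induction with (13) therefore gives two facts for $I\ne\emptyset$.

**(F1)** The set $\Gamma(I)$ has codimension at least $e(I)+1$.

**(F2)** The tuples in $\Gamma(I)$ having a multiplier on $T_I$ with a zero entry form a set of codimension at least $e(I)+2$.

The following lemma accounts for the parity restriction in (1).

**Lemma 7** *Let $s$ be odd, $3\le s\le r$. Let $B$ be as in Lemma 6, and suppose that $m>s-1$ and $\|x_H\|^{s-1}\ne O(\mu)$ throughout $B$. Then $\operatorname{codim}B\ge e(I)+s$.*

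*Proof* Put $e=e(I)$, $T=T_I$ and $A=\{x\in\prod_iG_i:\delta(x)=0\}$. Then $A\cap(-A)=T$. We remove three subsets of $B$, each of codimension at least $e+s$, and then estimate the rest.

*Step 1.* Remove the tuples described in (F2). Lemma 6(b), with $a=1$ and $b=s-1$, gives the required codimension. Each remaining tuple has a multiplier $\lambda$ on $T$ which is unique up to scaling. We can take $\lambda_i>0$ and $\sum_i\lambda_i=1$.

*Step 2.* Remove the tuples for which $\lambda$ is also a multiplier on the span of a face of $A$ larger than $T$. By (12), their linear terms lie in a set of codimension at least $e+2$. Lemma 6(b) applies as before.

For a remaining tuple, define the linear map $\Theta v=(\langle\nabla g_i(0),v_i\rangle)_{i\in I}$, and put $W_0=T\cap\ker\Theta$. We have $\Theta T=\lambda^\perp$. If $\langle\lambda,\Theta v\rangle<0$ for some $v\in A$, adding an element of $T$ makes all entries of $\Theta v$ negative, contrary to (A2). So $\langle\lambda,\Theta v\rangle\ge0$ on $A$. Its zero set in $A$ is a face, and hence equals $T$. Consequently,
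$$\max_i(\Theta v)_i>0\quad\text{for }v\in A\setminus W_0.\tag{14}$$

Let $W$ be the set of $x\in T$ at which all the numbers $g_i(x_i)$ are equal, and let $f(x)$ be their common value. No multiplier on $T$ has sum zero. Hence $W$ is an analytic manifold near $0$, with tangent space $W_0$. By (A2), $f$ has a strict local minimum on $W$ at $0$. Its Hessian is the positive semidefinite form
$$Q_g(v)=\sum_i\lambda_i\nabla^2g_i(0)(v_i,v_i),\qquad v\in W_0.$$

*Step 3.* Remove the tuples with $\dim\ker Q_g\ge2$. To estimate this subset, fix the linear terms and consider all tuples for which $Q_g$ is positive semidefinite with such a kernel.

At a smooth point $g$ of this set, every tangent vector $h$ satisfies $Q_h=0$ on $\ker Q_g$. This is because $Q_g(v)=0$ is the minimum, over the set, of a linear function of the tuple. Some two coordinates of $E^I$ are independent on the kernel, and so are their squares. This gives two independent conditions on $h$.

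Together with (F1), the terms of degree at most two therefore lie in a set of codimension at least $e+3$. Apply Lemma 6(b) with $a=2$ and $b=s-1$.

*Step 4.* Consider a remaining tuple. For small $x\in A$, let $y$ be a nearest point of $W$. Then $x-y\in A$, and every limiting direction of $x-y$ as $x\to0$ is orthogonal to $W_0$. By (14),
$$\max_ig_i(x_i)\ge f(y)+c\|x-y\|$$
for some $c>0$.

If $W_0=\{0\}$, it follows that $\max_ig_i(x_i)\ge c\|x\|$. Otherwise the splitting lemma writes $f$ in local coordinates as $y_1^{2k}+y_2^2+\cdots$ with $k\geq1$. The function (4) then satisfies $\omega\asymp t^{2k}$.

By Hoffman's error bound [10], the minimizers in (10) are within $O(t^m)$ of $A$. Hence $A\ne\{0\}$ and $\omega=O(t^m)$. This excludes the first alternative and gives $2k\ge m>s-1$. Since $s$ is odd, we get $\omega=O(t^{s+1})$.

Apply Lemma 4 to the set of remaining tuples. The limit of its simplex-valued arc is the positive multiplier $\lambda$. Choose $i$ with $\|x_i\|\asymp t$ along its arc of minimizers. By (T1), the space $V_{1,s}$ contains no nonzero tangent vector. Now (T2) and (F1) give codimension at least $(e+1)+(s-1)$. □

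**Proposition 1** *Let $G$ have rank at most $d$, where $d\ge1$, and let $1\le s\le n+1$. The set $B(G,s,d)$ of admissible tuples for which $G$ has order greater than $M(s-1,d)$ has codimension at least $e(I)+s$.*

*Proof* We use induction on $d$. For $d=1$ the set is empty.

Let $d\ge2$. For a tuple in the set, let $\rho$ be the least integer in $[2,s]$ with $\|x_H\|^\rho=O(\mu)$, and let $\rho=s+1$ if there is none. Partition the set into finitely many semialgebraic pieces $B$ on which $\rho$, $H$ and the faces $G_i'$ are constant. On each piece, Lemma 6(b) is available with $a=1$ and $b=\rho-1$.

If $\rho=s+1$, take $\tilde B=\Gamma(I)$ and use (F1). If $d=2$ and $\rho=s$ is odd, then $M(s-1,2)=s-1$, and Lemma 7 applies.

In every other case, (9) gives
$$m/\rho>M(s-\rho,d-1)\ge1.$$
Since $\|x_H\|=O(t^{m/\rho})$, parts (a) and (d) of Lemma 5 show that $g_{I\setminus H}\in B(G',s-\rho+1,d-1)$.

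For $v\in T_I$ we have
$$\sum_{i\in H}\langle p_0,v_i\rangle=\Big\langle p_0,\sum_{i\in I}v_i\Big\rangle=0.$$
So Lemma 5(c) gives $g_H\in\Lambda_H$. Take $\tilde B=\Lambda_H\times B(G',s-\rho+1,d-1)$. By (13), the induction hypothesis and Lemma 6(b),
$$\operatorname{codim}B\ge\big(e(I)-e(I\setminus H)+1\big)+\big(e(I\setminus H)+s-\rho+1\big)+(\rho-2)=e(I)+s.\qquad\square$$

We can now prove the main result.

**Theorem 2** *Let $n\ge1$ and $\ell\ge2$.*

(a) *Let $S$ be given by (8), with convex polyhedra $X_i$ and $Y$. For generic profiles, every local Pareto optimum is strict of order $M(n,\ell)$. Moreover, for $0\le s<n$, the local Pareto optima that are not strict of order $M(s,\ell)$ lie in a finite union of manifolds of dimension at most $n-s-1$.*

(b) *For suitable convex polyhedra $X_i$ and $Y$, there is a nonempty open set of profiles each of which has a local Pareto optimum that is not strict of any order less than $M(n,\ell)$.*

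*Proof* (a) For generic profiles, $g=j_u(\bar z)$ is admissible at every local Pareto optimum. Indeed, (A1) follows from Lemmas 1 and 3, and (A2) follows from Theorem 1.

Take $I=\{1,\dots,n\}$ and $G=(C_i)_{i\in I}$. If $z\in R(\bar z)$ is near $\bar z$, then $x=z-\bar z$ is acceptable by (3). Also $\delta(x)\le\sqrt n\operatorname{dist}(z,S)$. By Remark 1, if $G$ has order at most $m$, then $\bar z$ is strict of order $m$.

Partition $S$ according to the faces of $X_i$ and $Y$ whose relative interiors contain $z_i$ and $\sum_iz_i$. On each part the cones are constant. The part lies in a translate of $T_I$, so its dimension is at most $e(I)+n$.

Let $0\le s\le n$. By Proposition 1, the product of this part with $B(G,s+1,\ell)$ has dimension at most $\dim\mathcal P+n-s-1$. Lemma 1 gives both assertions, the first being the case $s=n$.

Part (b) is proved in Example 2. □

For $\bar z\in S$, define the excess demand mapping $\Phi:Z\rightrightarrows E$ by $\Phi(z)=\sum_iz_i-Y$ for $z\in R(\bar z)$, and $\Phi(z)=\emptyset$ otherwise. We use the upper counterpart of the derivative in [14]:
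$$\overline d^{\,m}\Phi(\bar z,0)(v):=\{w:\exists\, t_k\to0^+,\ v_k\to v,\ w_k\to w\text{ with }t_k^mw_k\in\Phi(\bar z+t_kv_k)\}.$$

**Corollary 1** *In the polyhedral model (8), let $m=M(n,\ell)$. For generic profiles, a point $\bar z\in S$ is a local Pareto optimum if and only if*
$$0\notin\overline d^{\,m}\Phi(\bar z,0)(v)\quad\text{for all }v\ne0.$$
*No smaller $m\geq1$ has this property for all choices of the polyhedra.*

*Proof* By compactness of the unit sphere, the condition is equivalent to
$$\operatorname{dist}\Big(\sum_iz_i,Y\Big)\ge\alpha\|z-\bar z\|^m\quad\text{for }z\in R(\bar z)\text{ near }\bar z,$$
with some $\alpha>0$. By Hoffman's bound and Remark 1, this is strictness of order $m$. Apply Theorem 2. □

## 5 Monotone and Own-Bundle Preferences

We keep the polyhedral model (8).

**Theorem 3** *Let $X_i=\mathbb R^\ell_+$ for all $i$. For generic profiles, every local Pareto optimum $\bar z$ at which all the vectors $\nabla_\zeta u_i(\bar z,\bar z_i)$ have positive coordinates is strict of order $2\lceil n/2\rceil$.*

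*Proof* Let $I=\{1,\dots,n\}$ and $G=(C_i)_{i\in I}$. Consider the admissible tuples of order $m>2\lceil n/2\rceil$ for which all $\nabla g_i(0)$ have negative coordinates. As in Theorem 2, it suffices to show that they form a set of codimension at least $e(I)+n+1$.

Take $i\in H$. The space $L_i$ is a coordinate subspace, so it contains some $\varepsilon_k$ with $p_0^k\ne0$. For any $j$ and small $\eta>0$, a sufficiently short move of $x_i$ in either direction $\varepsilon_j\pm\eta\varepsilon_k$ preserves acceptability. Since $x(t)$ locally minimizes $\delta(x)-\mu(\|x\|)$, passing to the limit gives $p_0^j\ge\eta|p_0^k|>0$.

Thus every consumer with $L_i\ne\{0\}$ belongs to $H$, and $\|x_H\|=t$. Partition the set according to $H$. If $n$ is odd, use (F1) and Lemma 6(b) with $a=1$ and $b=n+1$. If $n$ is even, use Lemma 7 with $s=n+1$. □

**Theorem 4** *For generic own-bundle profiles in the model (8), every local Pareto optimum is strict of order*
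$$(4\ell^2+4\ell)^\ell\,(n\ell+1)^{\lfloor\ell/2\rfloor}.$$
*For each $\ell\ge2$, the exponent $\lfloor\ell/2\rfloor$ of $n$ is best possible, even for ordinary utility functions.*

*Proof* Put $\beta=\ell^2+\ell$. The $i$th component of $j_u(z)$ now depends only on $z_i$. Apply Lemmas 1 and 3 to each consumer separately. They show that, generically, all these components are $\beta$-regular at all points.

By Lemma 6(a) and (T1) with $V_{0,N}$, the admissible tuples of order greater than one that violate
$$\lambda_i\|x_i\|^N=O(\mu)\quad\text{for all }i\tag{15}$$
form a set of codimension at least $N>\dim S$. So, generically, (15) holds at every local Pareto optimum, in every subeconomy of order greater than one.

Fix such an optimum. We prove by induction that a subeconomy of rank at most $d$ has order
$$m\le m_d:=(4\beta)^dN^{\lfloor d/2\rfloor}.$$
We may assume that $d\ge2$ and $m>2$. The right side of the first equation in (11) is then $O(t^{m/2})$. Put
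$$D=\sum_iL_i,\qquad D'=\{v\in D:\langle p(t),v\rangle=O(t^{m/2})\},\qquad J=\{i:L_i\not\subset D'\}.$$
By Lemma 5(a), $D'\subset D\cap p_0^\perp\ne D$. The subeconomy $(G_i')_{i\in I\setminus J}$ has rank at most $\dim D'$.

*Case 1: $\dim D'\le d-2$.* For $i\in J$ with $x_i\not\equiv0$, equation (11) shows that $\lambda_i\ne O(t^{m/2})$. Then (15) gives $\|x_J\|=O(t^{m/(2N)})$. Either $m/(2N)\le1$, or Lemma 5(d) and the induction hypothesis apply. In both cases $m\le2Nm_{d-2}\le m_d$.

*Case 2: $\dim D'=d-1$.* Then $D'=D\cap p_0^\perp$ and $J=H$. Let $i\in H$ with $x_i\not\equiv0$, and put $L=L_i\cap p_0^\perp$. Lemma 5(b) gives
$$g_i(x_i)=0,\qquad\nabla_Lg_i(x_i)=O(t^{m/2}).$$
Write $x_i=y+\sigma w$, where $y\in L$ and $w$ is a fixed unit vector of $L_i$ orthogonal to $L$. Differentiating $g_i(x_i)=0$ and using $y'=O(1)$, we obtain
$$\sigma'\,\langle\nabla g_i(x_i),w\rangle=O(t^{m/2}).$$

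Since $\sigma=O(|\sigma'|)$, there are two possibilities. In the first, $\nabla_{L_i}g_i(x_i)=O(t^{m/4})$. In the second, $\sigma=O(t^{m/4})$, and hence $\nabla_Lg_i(y)=O(t^{m/4})$. In both, $\beta$-regularity gives $\|x_i\|=O(t^{m/(4\beta)})$. As in Case 1, we conclude that $m\le4\beta m_{d-1}\le m_d$.

The upper bound follows by taking $d=\ell$. The lower bound is Example 3. □

## 6 Examples

In each example we locate an optimum $\bar z$ by a square system of equations with nonsingular Jacobian. The implicit function theorem then gives such a point for every sufficiently close profile. We write $x=z-\bar z$ and use superscripts for commodities.

The points that witness the lower bounds lie in the closure of $P(\bar z)$. These bounds therefore also hold with $P$ in place of $R$ in (2).

*Example 1* (Order $2^n$ with bounded convex preference sets) There are $n+1$ commodities, numbered $0,\dots,n$. Let
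$$X_i=\mathbb R^{n+1}_+,\qquad Y=\{y:y\le(1,2,\dots,2)\},\qquad u_i(\zeta)=-\tfrac12\|\zeta-b_i\|^2.$$
Here $b_i^{i-1}=2$, $b_i^i=1$, and all other coordinates of $b_i$ equal $-1$. Consider the allocations
$$z_i=(2-\sigma_{i-1})\varepsilon_{i-1}+\sigma_i\varepsilon_i,\qquad\sigma_0=1.$$
The equations $\partial u_i/\partial\zeta^i=0$ at $(z,z_i)$ read $1-\sigma_i=0$. Hence every nearby profile has a solution $\bar z$ of this form. At $\bar z$, consumer $i$ wants commodity $i-1$, is satiated in commodity $i$, and dislikes the others, of which she holds none.

For $z\in R(\bar z)$ near $\bar z$, strong concavity gives $x_i^{i-1}\ge c\|x_i\|^2$ with $c>0$. If $z$ is also feasible, the constraint on commodity $0$ forces $x_1=0$. The constraint on commodity $1$ then forces $x_2=0$, and so on. Thus $\bar z$ is a local Pareto optimum.

For a large constant $\kappa$, define
$$x_n^n=-t,\qquad x_i^{i-1}=\kappa(x_i^i)^2\ \ (1\le i\le n),\qquad x_{i-1}^{i-1}=-x_i^{i-1}\ \ (2\le i\le n),$$
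with all other coordinates zero. For small $t$ every consumer gains. Only commodity $0$ is overdrawn, and by $O(t^{2^n})$. So $\bar z$ is not strict of any order below $2^n$.

**Discussion** An additional amount $\epsilon$ of one commodity permits a unanimously preferred reallocation of size comparable to $\epsilon^{1/2^n}$. Each consumer in the chain takes one square root. This effect survives all small changes of preferences.

*Example 2* (Order $M(n,\ell)$) Write $M(n,\ell)=\rho_1\cdots\rho_k$, where $k\le\ell-1$, all $\rho_j\ge2$, $\rho_k$ is even and $\sum_j(\rho_j-1)\le n$. We use commodities $0,\dots,k$ and measure quantities from a reference allocation. Let $Y=\mathbb R\varepsilon_k$.

For each pair $(j,a)$ with $1\le a\le\rho_j-2$, introduce an auxiliary consumer. She has consumption set $\mathbb R\varepsilon_0$, bundle $w_{j,a}\varepsilon_0$ and utility $\zeta^0$. For $j=1,\dots,k$, let $X_j=\operatorname{span}\{\varepsilon_{j-1},\varepsilon_j\}$ and
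$$u_j(z,\zeta)=\zeta^{j-1}-(-\zeta^j)^{\rho_j}+\sum_{a=1}^{\rho_j-2}w_{j,a}(\zeta^j)^a.$$
This uses $\sum_j(\rho_j-1)$ consumers. Any others have $X_i=\{0\}$.

The numbers $z_j^j$ and $w_{j,a}$ are coordinates on $S$. Consider the equations
$$(\partial/\partial\zeta^j)^au_j(z,z_j)=0,\qquad1\le j\le k,\quad1\le a\le\rho_j-1.$$
Their linear parts at $z=0$ are $a!\,w_{j,a}$ for $a\le\rho_j-2$, and $\pm\rho_j!\,z_j^j$ for $a=\rho_j-1$. So every nearby profile has a solution $\bar z$. Near $\bar z_j$, the set $R_j(\bar z)$ is then given by
$$x_j^{j-1}\ge\psi_j(x_j^j)\,(-x_j^j)^{\rho_j},\tag{16}$$
where $\psi_j$ is smooth and positive.

Let $z\in S\cap R(\bar z)$ be near $\bar z$. Since $\rho_k$ is even, the right side of (16) is nonnegative for $j=k$. Feasibility gives $-x_{j-1}^{j-1}=x_j^{j-1}$ for $j\ge2$. By downward induction, all the right sides are nonnegative.

No auxiliary consumer gives up commodity $0$. Hence they do not move, and $x_1^0=0$. Now (16) gives successively $x_1=0,\dots,x_k=0$. Thus $\bar z$ is a local Pareto optimum.

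Finally, take $x_k^k=-t$, impose equality in (16), and clear the markets for commodities $1,\dots,k-1$. The excess demand for commodity $0$ is $\asymp t^{\rho_1\cdots\rho_k}$. This proves Theorem 2(b).

*Example 3* (Ordinary utility functions) Let $J=\lfloor\ell/2\rfloor$ and $Y=\{0\}$. Let $k\ge2$ be even, with $J(k+1)\le n$. Form $J$ groups, each with members $0,\dots,k$. Any other consumers have $X_i=\{0\}$.

Group $j$ consumes its own two commodities $a_j$ and $b_j$, in amounts $a$ and $b$. If $j<J$, member $0$ also consumes an amount $c$ of $a_{j+1}$. The consumption sets are the corresponding coordinate subspaces. In this example superscripts are powers. The utilities are
$$u_0=a+\frac{b^2}{2k}-b^{k+2}-(c-b)^2,\qquad u_i=\Big(a-\frac{b^2}2\Big)\exp(-b^i)\quad(1\le i\le k).$$
The term containing $c$ is omitted in group $J$.

Fix a group, and let its members hold amounts $y_0,\dots,y_k$ of $b_j$, with sum zero. Put $\tau=(y_1+\dots+y_k)/k$. Let $\eta$ be linear coordinates for the deviations $y_i-\tau$ ($i\geq1$) and for $c+k\tau$. If members $1,\dots,k$ have utility levels $w_1,\dots,w_k$, the group's demand for $a_j$ is, up to the utility level of member $0$,
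$$F_w(\tau,\eta)=(k\tau)^{k+2}+\frac12\sum_{i=1}^k(y_i-\tau)^2+(c+k\tau)^2+\sum_{i=1}^kw_i\exp(y_i^i).$$
The variables $(\tau,\eta,w)$ of all groups together are coordinates on $S$.

For a nearby profile and $z\in S$ near $0$, let $\Psi_z(\xi)$ be the additional amount of $a_j$ that keeps all members indifferent when $(\tau,\eta)$ changes by $\xi$. Its Hessian in $\eta$ is positive definite. Let $\psi_z(\tau)$ be its local minimum over $\eta$. For each group, impose
$$\partial_\eta\Psi_z(0)=0,\qquad\psi_z'(0)=\dots=\psi_z^{(k+1)}(0)=0.$$

For the original profile, the systems of different groups are decoupled. The first block has an invertible Jacobian in $\eta$. The other equations do not involve $\eta$: they say that the first $k+1$ derivatives of $\varphi_w=\min_\eta F_w$ vanish at $\tau$. We have
$$\varphi_0=(k\tau)^{k+2},\qquad\partial_{w_i}\varphi_w\big|_{w=0}=\exp(\tau^i).$$
So their Jacobian in $(w_1,\dots,w_k,\tau)$ is triangular with nonzero diagonal.

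Every nearby profile therefore has a solution $\bar z$. For each group, $\Psi_{\bar z}$ has a strict local minimum at $0$. Along the curve of partial minimizers we have $\Psi_{\bar z}\asymp\tau^{k+2}$. If $j<J$, the derivative of $c$ along this curve is close to $-k$.

Consider a small feasible change that harms nobody. Group $1$ receives no additional $a_1$, so it does not move. Group $2$ then receives no additional $a_2$, and so on. Thus $\bar z$ is a local Pareto optimum.

Now move group $J$ along its curve by $t$. Group $J-1$ can release the required amount of $a_J$ by a move of size $\asymp t^{k+2}$ along its own curve. Continuing in this way leaves an excess demand for $a_1$ of size $\asymp t^{(k+2)^J}$. Hence $\bar z$ is not strict of any order below $(k+2)^J$.

For $n\ge3J$, the largest admissible $k$ satisfies $k+2>n/J-1$. This completes the proof of Theorem 4.

**Discussion** Take $\ell=2$, replace $a$ by $a+b$ in the utilities, and translate the reference bundles into the interior of the orthant. All marginal utilities at $\bar z$ are then positive. So the order in Theorem 3 is attained for every odd $n\ge3$.

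## 7 Conclusions

For generic smooth preferences and finitely many commodities, the strictness hypothesis of [14] holds at every local Pareto optimum of a polyhedral economy, provided that it is measured in consumption plans and taken with order $M(n,\ell)$. This order is best possible, and it gives a necessary and sufficient condition at every feasible point. The following questions are not settled here.

1. For own-bundle profiles, the worst generic order is exactly $2^n$ when $\ell>n$. For fixed $\ell$ we have found only its growth rate in $n$.
2. For curved semialgebraic production sets, Theorem 1 gives a finite order, but its sharp dependence on the singularities of these sets is unknown.
3. The method does not cover nonsmooth preferences or infinite-dimensional commodity spaces.
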